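# How to View Permutation MCMC with a Constant Shift as a Computer, with Applications to Undecidability and Slow Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation MCMC (Neal, 2012) simulates a Markov chain by volume-preserving maps, each determined by a shift in $[0,1)$. Neal asked when non-random shifts give correct time averages. I show that, in exact arithmetic, this question has no effective answer, even for finite chains and a constant shift. Given any shift $s$ and any program, I construct an irreducible, aperiodic finite chain, with probabilities in the field $\mathbb Q(s)$, whose simulation with constant shift $s$ is correct if and only if the program halts on every input. With random shifts, the same chains have mean squared error at most $88/n$ for all functions bounded by one. For each computable $s$, deciding correctness is therefore $\Pi^0_2$-complete, as is deciding ergodicity. An ergodic simulation can also converge more slowly than any prescribed computable rate. For rational $s\ne0$, the results on correctness and speed hold for Metropolis-Hastings samplers with rational probabilities. These finite examples depend on $s$. On a continuous state space, I give a single chain for which every constant shift $s\neq1/2$ fails.

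## 1 Introduction

A Markov chain with finitely many states might be expected to raise no hard questions of principle. Irreducibility guarantees that its time averages converge to the right values, and linear algebra tells us how fast. Neal (2012) showed how to simulate such a chain by volume-preserving maps on a space extended by two real variables. Randomness then enters only through a sequence of shifts, which are added modulo one to one of these variables. The desired distribution is invariant whatever the shifts are, so it is tempting to use the same shift every time.

Neal's experiments with this idea had mixed results. For an Ising model, the constant 0.3 gave wrong answers, while 0.292 gave answers that appeared correct. For a truncated normal distribution, the constant 0.211 was up to nine times as efficient as random shifts. He posed the problem of characterizing when non-random shifts give correct time averages.

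In this paper, I show that there is no effective characterization. The digits of the two added variables can serve as the two halves of the tape of a Turing machine, and a suitable finite chain makes the simulation run any reversible machine on this tape. This can be arranged for every value of the shift, rational or not.

One application is to find exactly how hard it is to decide whether a simulation is correct. It is as hard as deciding whether a program halts on all inputs, which is strictly harder than the halting problem. A second application is to rates of convergence. Knowing that the deterministic map is ergodic, and that the underlying chain mixes quickly, implies no rate at all. Both conclusions extend to Metropolis-Hastings samplers when the shift is rational and non-zero.

Murray and Elliott (2012) also reported good results from a constant stream, using a related method. Deterministic measure-preserving maps have since become the basis of MixFlows (Xu, Chen, and Campbell, 2023; Diluvi, Bloem-Reddy, and Campbell, 2024), whose convergence guarantees in those papers assume ergodicity. The consistency theory of Chen, Dick, and Owen (2011) requires a completely uniformly distributed driving sequence, and so does not cover constant shifts.

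Several of my tools come from the theory of computation. Moore (1990) represented Turing machines by piecewise affine maps of the square, and concluded that the long-term behaviour of such maps is undecidable. Keeping a history and then running backwards is Bennett's (1973) method of reversible computation. Kari and Ollinger (2008) showed that periodicity of reversible Turing machines is undecidable, and Belk and Bleak (2017) transferred this result to the Brin-Thompson group $2V$. Törmä (2013) proved that unique ergodicity of cellular automata is $\Pi^0_2$-complete.

The closest result I know is that topological transitivity of reversible Turing machines is undecidable (Gajardo, Ollinger, and Torres-Avilés, 2015). The last step of Appendix B adapts their device of embedding one machine in another. The new ingredients here are a reduction that gives $\Pi^0_2$-hardness for ergodicity with respect to area, and a way to realize the resulting maps by Neal's update, for any shift, using a rapidly mixing chain.

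## 2 Viewing permutation MCMC as a Turing machine

Let $T$ be an irreducible transition matrix on a finite ordered set $\mathcal X$, with invariant distribution $\pi$ and reversal $\widetilde T(x,x')=\pi(x')T(x',x)/\pi(x)$. For each $x$, divide $[0,1)$ into consecutive half-open intervals $I(x,x')$ of lengths $T(x,x')$, in order of $x'$. Define $\widetilde I(x,x')$ from $\widetilde T$ in the same way. Write $\lambda_I$ for the increasing affine map of $[0,1)$ onto an interval $I$.

With $u=u^*$ and $w=y^*/\pi(x)$, equations (22) to (24) of Neal (2012) define the map

$$\Phi_s(x,u,w)\;=\;\Big(x',\ \ \lambda_{\widetilde I(x',x)}(w)+s \bmod 1,\ \ \lambda_{I(x,x')}^{-1}(u)\Big),\qquad\text{where } u\in I(x,x'). \tag{1}$$

This bijection preserves the distribution $\mu$ in which $x\sim\pi$ and $u$ and $w$ are independent and uniform. Throughout, the initial extended state is drawn from $\mu$, and arithmetic is exact. If each transition uses a fresh uniform shift, $x_0,x_1,\ldots$ is the ordinary Markov chain. Unless I say otherwise, the shift is instead held constant.

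I call the simulation *correct* if, for every function $f$ on $\mathcal X$, the average of $f(x_0),\ldots,f(x_{n-1})$ converges almost surely to $\pi(f)$. Ergodicity of $\Phi_s$ implies correctness. Accuracy will be measured by

$$\mathrm{MSE}_n(f)\;=\;E\Big[\Big(\frac1n\sum_{i<n}f(x_i)-\pi(f)\Big)^2\Big]. \tag{2}$$

To see the connection with computation, suppose that $s=0$ and that all the intervals are dyadic. Then (1) removes some leading binary digits from $u$, attaches some leading digits to $w$, and exchanges the two variables. This is how the halves of a tape change when a head moves along it.

To make this precise, define a *region* to be a finite disjoint union of half-open rectangles with sides parallel to the axes. Write $|\Omega|$ for the area of a region $\Omega$. A *rectangle map* is a bijection between regions that, on each of finitely many rectangular *pieces*, has the form

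$$(u,w)\;\mapsto\;(\alpha u+\beta,\ w/\alpha+\gamma),\qquad \alpha>0. \tag{3}$$

Rectangle maps preserve area, and are closed under composition and inversion. Any two regions of equal area are related by a rectangle map, since the rectangles in each can be reshaped to unit height and set side by side. Regions and maps are *over* a field if all their corners and coefficients lie in it.

By a *machine* I mean a finite set of rewriting rules acting on configurations $\ell\,q\,r$. Here $q$ is one of finitely many control states, and $\ell$ and $r$ are left-infinite and right-infinite words in a finite alphabet $\Sigma$. A rule replaces the control state and some adjacent letters, keeping the total number of letters the same. No configuration may match the left sides of two rules, or the right sides of two rules. The machine halts when no rule applies.

Following Moore, give each control state a unit square, and read $r$ and $\ell$ outwards as the base-$|\Sigma|$ digits of $u$ and $w$. Each rule then has the form (3). A machine is thus a rectangle map over $\mathbb Q$ between two subregions of its configuration space, and area corresponds to a tape of independent uniform letters.

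**Proposition 1.** *Let $s\in[0,1)$. Let $G$ be a rectangle map of a region $\Omega$ onto itself, and let $Y_1,Y_2$ be disjoint subregions, all over $\mathbb Q(s)$. There is an irreducible, aperiodic finite chain, with probabilities in $\mathbb Q(s)$, having the following properties.*

*(i) There is a state $o$ that every path reaches within 11 transitions.*

*(ii) $\Omega$ can be identified with a set of extended states on which $\mu$ is $2/41$ times normalized area. Every orbit of $\Phi_s$ enters this set, and the first-return map to it is $G$.*

*(iii) There are sets $\mathcal X_1,\mathcal X_2\subset\mathcal X$ such that $x_{i+4}\in\mathcal X_j$ exactly when the extended state at time $i$ is in $Y_j$.*

The main obstacle is that adding $s$ may alter infinitely many digits of the tape. Suppose, however, that a state has two incoming intervals of lengths $1-s$ and $s$, in that order, and two outgoing intervals of lengths $s$ and $1-s$. Adding $s$ then moves each incoming interval intact onto an outgoing one. Appendix A builds the chain around this observation, while respecting the requirement that all intervals be laid out according to one ordering of $\mathcal X$.

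The constructions in this paper use only arithmetic and comparisons in $\mathbb Q(s)$, and so are effective for any fixed computable $s$. Equality can be tested symbolically, using the minimal polynomial if $s$ is algebraic, and the sign of a non-zero element can be found by approximation.

## 3 Making correctness depend on a program

We cannot simply start a machine on a chosen input, because the initial control state and tape are random. Most configurations belong to no meaningful computation, and ergodicity depends on these configurations as well. In what follows, a *program* takes one non-negative integer as input.

**Proposition 2.** *From a program $e$, one can compute a rectangle map $G$ of a region $\Omega$ onto itself, and disjoint subregions with $|Y_1|=|Y_2|\ge|\Omega|/3$, all over $\mathbb Q$, such that the following hold for some $c>0$.*

*(i) If $e$ halts on every input, $G$ is ergodic.*

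*(ii) If $e$ has not halted on input $k$ within $n$ steps, the set of $z$ for which $z,Gz,\ldots,G^{n-1}z$ all avoid $Y_2$ has area at least $c^{k+1}|\Omega|$. When $k=0$, this set includes almost all of $Y_1$.*

The proof is in Appendix B. Informally, the machine carries the number $k$ along the random tape. At each position, it tries to run $e$ on $k$ in whatever workspace happens to be there. If the attempt fails, it restores the tape and moves on. Arbitrarily large workspaces eventually turn up, so the machine escapes from this routine almost surely if $e$ halts on $k$. Otherwise it never escapes.

The two propositions together give the main construction.

**Theorem 1.** *For every $s\in[0,1)$ and every program $e$, there are an irreducible, aperiodic finite chain with probabilities in $\mathbb Q(s)$, disjoint sets of states $\mathcal X_1,\mathcal X_2$ of equal probability $p\ge2/123$, and a constant $c>0$, with the following properties.*

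*(a) With independent uniform shifts, $\mathrm{MSE}_n(f)\le88/n$ whenever $|f|\le1$.*

*(b) If $e$ halts on every input, $\Phi_s$ is ergodic.*

*(c) If $e$ has not halted on input $k$ within $n$ steps, then with constant shift $s$, the states $x_0,\ldots,x_{n-1}$ all avoid $\mathcal X_2$ with probability at least $c^{k+1}$.*

*(d) If $e$ does not halt on input 0, then with constant shift $s$, almost no run visits both $\mathcal X_1$ and $\mathcal X_2$.*

*For computable $s$, the chain and the two sets can be computed from $e$.*

*Proof.* Apply Proposition 1 to the map of Proposition 2. Then $p=(2/41)|Y_j|/|\Omega|\ge2/123$. An invariant set for $\Phi_s$ is determined by its intersection with $\Omega$, which is invariant for $G$. This gives (b). Part (c) follows from Proposition 2(ii) and stationarity, after reducing $c$.

In case (d), almost no orbit enters $Y_2$ after entering $Y_1$. By Poincaré recurrence, almost every orbit that enters $Y_2$ does so at arbitrarily late times. Hence almost no orbit enters both.

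For (a), consider any finite chain in which the expected time $\tau$ to reach a state $o$ is at most $h$ from every start. Put $\bar f=f-\pi(f)$ and $g(x)=E_x\sum_{i<\tau}\bar f(x_i)$, so that $|g|\le2h$. The equation $g-Tg=\bar f$ holds away from $o$. It also holds at $o$, since both sides have mean zero. Every partial sum of $\sum_jT^j\bar f$ is therefore bounded by $4h$. Since $E|\bar f|\le1$,

$$n^2\,\mathrm{MSE}_n(f)\;\le\;2\sum_{i<n}E\Big[\bar f(x_i)\sum_{j<n-i}T^j\bar f(x_i)\Big]\;\le\;8hn. \tag{4}$$

Here we may take $h=11$. ∎

## 4 Generalization to Metropolis-Hastings samplers

The chains of Theorem 1 are not reversible, but the same behaviour occurs for Neal's version of the Metropolis-Hastings algorithm, given in his equations (28) to (32). A sampler is specified by a target $\pi$ and a proposal matrix $S$. As usual, it may propose states of probability zero, which are rejected.

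**Theorem 2.** *Let $s\in(0,1)$ be rational, with denominator $m$ in lowest terms. From a program $e$, one can compute a finite Metropolis-Hastings sampler with rational $\pi$ and $S$, irreducible and aperiodic on the support of $\pi$, for which the conclusions of Theorem 1 hold with two changes. The bound in (a) is $144m/n$, and the conclusion of (b) is that the simulation is correct.*

The sampler proposes forward and backward transitions of the chain that Theorem 1 provides for shift zero. Rejected proposals serve as spacers, positioned so as to cancel the shift. The extended space then splits into two parts, one running the original simulation forwards and the other running it backwards. Appendix C gives the details.

## 5 Application to deciding whether a simulation is correct

A property is in $\Pi^0_2$ if it can be put in the form "for every $k$ there is an $n$ such that a computable test succeeds". Halting on every input is complete for this class (see Soare, 1987).

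**Theorem 3.** *Fix a computable $s\in[0,1)$. For irreducible finite chains with probabilities in $\mathbb Q(s)$, deciding whether the simulation with constant shift $s$ is correct is $\Pi^0_2$-complete. So is deciding whether $\Phi_s$ is ergodic. If $s$ is rational and non-zero, deciding correctness is also $\Pi^0_2$-complete for finite Metropolis-Hastings samplers with rational probabilities.*

*Proof.* If $e$ halts on every input, the simulation of Theorem 1 is ergodic, and hence correct. If $e$ fails to halt on some input, (c) shows that with positive probability $\mathcal X_2$ is never visited. The simulation is then neither correct nor ergodic. This proves hardness, and Theorem 2 does the same for Metropolis-Hastings samplers.

For membership in $\Pi^0_2$, recall that the time averages of $f$ converge, almost surely and in $L^2$, to the projection $f^*$ of $f$ onto the invariant functions. Each average itself projects to $f^*$, so

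$$\|f^*-\pi(f)\|_2^2\;=\;\inf_n\mathrm{MSE}_n(f). \tag{5}$$

Every iterate of the simulation map is affine on finitely many rectangles, which can be computed. Hence $\mathrm{MSE}_n(f)$ can be computed exactly for rational $f$. Correctness says that for each indicator $f$ of a state, and each $k\ge1$, some $n$ has $\mathrm{MSE}_n(f)<1/k$. Ergodicity says the same for indicators of sets $\{x\}\times R$, with $R$ a rational rectangle, since these span a dense subspace of $L^2(\mu)$. ∎

Neither the correct simulations nor the incorrect ones can therefore be listed by an algorithm. Any sufficient condition for correctness that can be confirmed by a finite computation must miss some correct cases, and likewise for incorrectness.

For a concrete instance, let $e$ halt on $k$ unless $k$ encodes a proof of a contradiction from the ZFC axioms. Theorem 2 produces a finite Metropolis-Hastings sampler that is correct with the shift 0.3 if and only if ZFC is consistent.

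## 6 Application to rates of convergence

One might hope for useful error bounds once ergodicity is assumed. The next result rules this out, even for chains that are very efficient with random shifts.

**Theorem 4.** *Fix $s\in[0,1)$. Consider the irreducible, aperiodic finite chains with probabilities in $\mathbb Q(s)$ that satisfy Theorem 1(a) and for which $\Phi_s$ is ergodic.*

*(i) Let $\epsilon_n$ be any computable sequence of positive rationals decreasing to zero. One of these chains has a set of states whose indicator $f$ satisfies $\mathrm{MSE}_n(f)\ge\epsilon_n$ for all large $n$.*

*(ii) Suppose $s$ is computable. There is no computable function $N$ such that, for each of these chains with description length $d$ and each $|f|\le1$, some $n\le N(d)$ has $\mathrm{MSE}_n(f)\le1/1000$.*

*For rational $s\ne0$, both statements also hold for correct Metropolis-Hastings simulations with rational probabilities that satisfy the bound $144m/n$ under random shifts.*

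*Proof.* For (i), let $t(k)$ be the least $t$ with $\epsilon_t\le2^{-(k+1)^2}$. Take a program that halts on each input $k$, but only after more than $t(k)$ steps. The resulting simulation is ergodic. Let $f$ be the indicator of $\mathcal X_2$.

Given $n$, let $k$ be least such that $n\le t(k)$. Then $k\to\infty$ as $n\to\infty$, and $\epsilon_n\le2^{-k^2}$ once $k\ge1$. By Theorem 1(c), for large $n$,

$$\mathrm{MSE}_n(f)\;\ge\;p^2c^{k+1}\;\ge\;2^{-k^2}\;\ge\;\epsilon_n. \tag{6}$$

For (ii), take a program that ignores its input, and let $f=1_{\mathcal X_1}-1_{\mathcal X_2}$, so that $\pi(f)=0$. If the program does not halt, Theorem 1(d) shows that the absolute value of the average of $f$ equals the average of $|f|$, whose mean is $2p$. Hence

$$\mathrm{MSE}_n(f)\;\ge\;4p^2\;>\;1/1000\qquad\text{for all }n. \tag{7}$$

If the program halts, the simulation is ergodic. Given $N$, we could therefore solve the halting problem by computing $\mathrm{MSE}_n(f)$ for all $n\le N(d)$.

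The same arguments apply with Theorem 2 in place of Theorem 1. ∎

For example, one fixed finite chain can have mean squared error at most $88/n$ with random shifts, but eventually at least $1/\log\log n$ with an ergodic constant shift. Krengel (1978) showed that ergodic averages can converge arbitrarily slowly if the function is suitably chosen. Here the function is just the indicator of some states of a finite chain.

For computable $s$, statement (i) cannot be extended to all sequences decreasing to zero. Splitting a run into blocks of length $j$ gives $\mathrm{MSE}_n(f)^{1/2}\le\mathrm{MSE}_j(f)^{1/2}+2j/n$. Minimizing over $j\le n$ shows that each correct simulation has some computable rate of its own, a special case of a result of Avigad, Gerhardy, and Towsner (2010).

## 7 The role of the choice of shift

The finite chains above are tailored to $s$. This suggests drawing $s$ at random once, after the chain is specified, and then holding it fixed. For continuous state spaces, even this does not work.

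**Theorem 5.** *There is a chain on $[0,6)$, with bounded transition densities and uniform invariant distribution, whose time averages are correct with random shifts, but which has the following property. For every constant shift $s$, the simulation given by equations (38) and (39) of Neal (2012), started from equilibrium, cycles through just six points with probability at least $|1-2s|/2$.*

Appendix D gives the chain explicitly. The example uses the fact that a continuous update can reverse the direction of $u$, which lets successive shifts cancel. The finite update (1) never does this.

I do not know whether almost every constant shift is correct for each fixed finite chain. The theorems also leave open whether correctness is decidable for Gibbs samplers, or for rational chains with an irrational shift. They do show that an effective criterion, or a general rate, must rest on some such restriction. Finiteness, reversibility, and rapid mixing are not enough.

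## Appendix A: Proof that every rectangle map arises from a rapidly mixing chain

I specify chains by non-negative *flows* between states, with equal inflow and outflow at each state. Normalizing the outflows gives $T$, normalizing the inflows gives $\widetilde T$, and $\pi$ is proportional to the flow through a state. Empty pieces and states with zero flow are omitted. Coordinates in the unit square are added modulo one, and I write

$$U(a,b)=(a+s,\,b),\qquad V(a,b)=(a,\,b+s). \tag{8}$$

**Six transitions.** Call a rectangle map $F$ of the unit square onto itself *orderly* if its pieces can be numbered so that, whenever a vertical line meets two pieces, or the images of two pieces, the lower one has the smaller number. Cutting pieces vertically preserves this property. I will connect a state $o$ to a state $o'$, through five layers of states, so that six transitions take

$$(o,z)\ \longmapsto\ (o',\ UVFV^2z). \tag{9}$$

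Cut the square into full-height strips $J$ along the vertical sides of all pieces. Cut each $J$ into a left part $J_0$ and a right part $J_1$, of relative widths $1-s$ and $s$. Subdivide the pieces vertically so that each spans the width of exactly one $J_i$. Finally, without subdividing pieces again, cut each $J_i$ into a left part $J_{i1}$ and a right part $J_{i0}$, of relative widths $s$ and $1-s$.

Separately, cut the square into full-height strips $K$ along the vertical sides of all images of pieces. The layers are as follows.

| Layer | States | Order within the layer | Incoming flows |
|---|---|---|---|
| 1 | strips $J_{ij}$ | left to right | $\lvert J_{ij}\rvert$ from $o$ |
| 2 | pairs $(J,j)$ | arbitrary | $\lvert J_{ij}\rvert$ from $J_{ij}$, for $i=0,1$ |
| 3 | copies $J'_{ij}$ | right to left | $\lvert J_{ij}\rvert$ from $(J,j)$ |
| 4 | pieces $R$ | by number | $\lvert R\cap J_{ij}\rvert$ from each $J'_{ij}$ |
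| 5 | strips $K$ | left to right | $\lvert F(R)\cap K\rvert$ from each $R$ |
| 6 | $o'$ | | $\lvert K\rvert$ from each $K$ |

The flows balance in layers 1 to 5. Start from $(o,a,b)$, with $a$ at relative horizontal position $r$ in $J_{ij}$, and put $(a',b')=F(a,b+2s)$. Applying (1) gives the following steps.

1. The first transition leads to $(J_{ij},\,b+s,\,r)$.

2. The next state is $(J,j)$, with $w=b+s$. Its incoming intervals are $[0,1-s)$ for $i=0$ and $[1-s,1)$ for $i=1$. After the shift, $u$ is at relative position $r$ in $[s,1)$ or $[0,s)$, respectively.

3. Since layer 3 is in reverse order, these are the outgoing intervals for $J'_{0j}$ and $J'_{1j}$. We reach $(J'_{ij},\,b+2s,\,r)$.

4. Since $F$ is orderly, the outgoing intervals of $J'_{ij}$ are the vertical extents of the pieces in $J_i$. We reach the piece $R$ containing $(a,b+2s)$, with $w$ the relative height of this point in $R$. The incoming intervals of $R$ are $[0,1-s)$ for $j=0$ and $[1-s,1)$ for $j=1$. The shift moves them to $[s,1)$ and $[0,s)$, which are the relative extents of $J_{i0}$ and $J_{i1}$ in $J_i$. So $(u,w)$ gives the relative coordinates of $(a,b+2s)$ in $R$. These are also the relative coordinates of $(a',b')$ in $F(R)$.

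5. We reach the strip $K$ containing $(a',b')$, with $w$ the relative position of $a'$ in $K$. Since $F$ is orderly, the incoming interval from $R$ is the vertical extent of $F(R)$. Hence $u=b'+s$.

6. We reach $(o',\,a'+s,\,b'+s)$.

This proves (9).

**Twelve transitions.** Let $H$ be any rectangle map of the square onto itself. I claim that there are orderly maps $F_1$ and $F_2$ with

$$H\;=\;(UVF_2V^2)(UVF_1V^2). \tag{10}$$

Equivalently, the map $H'=V^{-1}U^{-1}HV^{-2}$ should equal $F_2UV^3F_1$.

Put $t=3s\bmod1$. Cut each piece $R$ of $H'$ into a left part $R'$ and a right part $R''$, of relative widths $1-t$ and $t$. Divide the square into full-height columns, one of area $|R|$ for each $R$. Let $F_1$ map $R'$ onto the bottom part of this column and $R''$ onto the top part. Order the $R$ by the heights of their lower edges, and put $R'$ just before $R''$. This shows that $F_1$ is orderly.

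Now set $F_2=H'F_1^{-1}V^{-3}U^{-1}$. The map $V^3$ exchanges the two parts of each column, and $U$ moves the columns sideways, cutting at most one vertically. A vertical line therefore meets only pieces of $F_2$ that come from a single $R$, with the piece from $R''$ lower. The images of these pieces are vertical slices of $H'(R)$. Order the $R$ by the lower edges of $H'(R)$, and put the parts of $R''$ just before those of $R'$. This shows that $F_2$ is orderly.

Join the two six-step constructions in a cycle, from $o$ to $o'$ and back to $o$. The result has layers $1,\ldots,11$ besides $o$, and its return map at $o$ is $H$. Order the states by layers, with $o$ first.

**Removing the period.** Add a flow of $1/3$ along a new path $o\to c_1\to c_2\to c_3\to c_4\to o$. Place $c_2$ and $c_3$ last in layers 2 and 3.

- If $s\le1/2$, place $c_1$ last in layer 1 and $c_4$ first in layer 11. The new path is entered when $u\in[3/4,1)$, and returns with $u\in[s,s+1/4)$.
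- If $s>1/2$, place $c_1$ first in layer 1 and $c_4$ last in layer 11. The new path is entered when $u\in[0,1/4)$, and returns with $u\in[s-1/4,s)$.

In either case, the path gives an area-preserving bijection $\theta:A\to B$ between disjoint strips of area $1/4$. Since five is odd, $\theta$ is a rectangle map followed by an exchange of coordinates.

On the complement $A^c$, the return map at $o$ is now $UL'U^{-1}HL^{-1}$, where $L$ and $L'$ compress the square horizontally onto the strips $A^c$ and $U^{-1}(B^c)$. Since $H$ is arbitrary, this can be any rectangle map from $A^c$ to $B^c$ over $\mathbb Q(s)$.

Let $Z$ be the complement of $A\cup B$, which has area $1/2$. By a horizontal rescaling and a rectangle map, identify $\Omega$ with $Z$. Split $A$ into halves $A_1$ and $A_2$, put $B_i=\theta(A_i)$, and choose a region $D\subset Z$ of area $1/8$. Choose rectangle maps $\phi:D\to A_1$ and $\psi:B_1\to A_2$. Then $\kappa=\theta\psi\theta\phi$ is a rectangle map from $D$ to $B_2$, because the coordinates are exchanged twice. Take the map from $A^c$ to $B^c$ to be

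$$G\ \text{ on } Z\setminus D,\qquad \phi\ \text{ on } D,\qquad \psi\ \text{ on } B_1,\qquad G\kappa^{-1}\ \text{ on } B_2. \tag{11}$$

Every orbit now enters $\{o\}\times Z$, and the first-return map to this set is $G$.

Every state lies on a tour from $o$. A tour has length 12 with probability $3/4$, and length 5 otherwise. So the chain is irreducible and aperiodic, (i) holds, and $\pi(o)=4/41$, which completes (ii).

For (iii), subdivide the pieces of $H'$ at the outset so that each $V^2L^{-1}(Y_j)$ is a union of pieces. Let $\mathcal X_j$ consist of the layer 4 states contained in that union. Step 4 above gives the required property. This proves Proposition 1. ∎

## Appendix B: Proof that ergodicity can depend on whether a program always halts

**A machine that keeps a history.** From $e$, build a deterministic one-tape Turing machine $M$, with alphabet $\Gamma\supseteq\{0,1\}$, that behaves as follows. Started just to the right of a word $01^k0$, it accepts if and only if $e$ halts on $k$, and it takes at least as many steps as $e$ does. This must hold whatever letters of $\Gamma$ fill the rest of the tape. To ensure this, $M$ marks the ends of its working area and overwrites cells as it enlarges that area.

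We may assume that the start state $q_0$ is never re-entered, and that the accepting state $q_*$ has no instructions. By duplicating states, we may also assume that the direction of each move is determined by the state being entered.

Let $\mathcal I$ be the set of instructions of $M$. The alphabet $\Sigma$ consists of $\Gamma$, marked copies $\hat b$ of its letters, $\mathcal I$, a blank $\circ$, and a wall $\#$. Define a machine $C$ whose control states are those of $M$, together with $\langle i\rangle$ for $i\in\mathcal I$ and $[q']$ for states $q'\ne q_0$. For each instruction $i$, which reads $a$ in state $q$, writes $b$, and enters $q'$, include the rules

$$q\,a\to\hat b\,\langle i\rangle,\qquad \langle i\rangle\,c\to c\,\langle i\rangle\quad(c\in\Gamma\cup\mathcal I),\qquad \langle i\rangle\circ\circ\to[q']\,i\,\circ. \tag{12}$$

For each $q'\ne q_0$, include

$$c\,[q']\,c'\to[q']\,c\,c'\qquad(c,c'\in\Gamma\cup\mathcal I), \tag{13}$$

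and, for all $b,c\in\Gamma$, one of

$$\hat b\,[q']\to b\,q'\qquad\text{or}\qquad c\,\hat b\,[q']\to q'\,c\,b, \tag{14}$$

according as $q'$ is entered by a move right or left. Thus $C$ marks its place, walks right to record the instruction on a blank, returns, and completes the move.

Left sides with the same control state are distinguished by the letters shown. So are right sides. In particular, the letter before $\langle i\rangle$ is marked only after the first rule in (12), and the second letter after $[q']$ is blank only after the third. Hence $C$ is a machine in the sense of Section 2. It has two further properties.

*Orbits between walls are finite in both directions.* No rule involves a wall, so walls on both sides confine the activity to a finite segment. The third rule in (12) uses up a blank, and no rule creates one. Without that rule, the machine can only walk left, apply (14) and the first rule in (12), and walk right. Forward orbits are therefore finite. Backward orbits are finite too, since the segment has finitely many configurations and there are no cycles.

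*$C$ imitates $M$.* From $\ell\,01^k0\,q_0\,r$, each completed round of the rules performs one instruction of $M$. Letters outside $\Gamma$ are never used as input to such an instruction. So $C$ can reach $q_*$ only if $e$ halts on $k$, and only after at least as many steps as $e$ takes. Conversely, suppose $e$ halts on $k$. Surround the input by enough zeros to cover the cells that $M$ then visits, and follow these by enough blanks. These finitely many letters ensure that $C$ reaches $q_*$.

**A machine that keeps trying.** Define a machine $P$ with two copies, labelled $+$ and $-$, of each control state of $C$, and two more states, $\triangleleft$ and $\triangleright$. It runs $C$ on the $+$ copies and $C^{-1}$ on the $-$ copies. If no rule of $C$ applies to a $+$ configuration, and the state is not $q_*^+$, it changes $+$ to $-$. This takes finitely many rules, since the condition involves at most two letters on each side. The remaining rules, for all $c\in\Sigma$, are

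$$0\,q_0^-\,c\to{\triangleleft}\,c\,0,\qquad 1\,{\triangleleft}\,c\to{\triangleleft}\,c\,1,\qquad 0\,{\triangleleft}\,c\to c\,0\,{\triangleright},\qquad {\triangleright}\,1\to1\,{\triangleright},\qquad {\triangleright}\,0\to0\,q_0^+. \tag{15}$$

Left sides remain disjoint, and so do right sides. This is because $C$ never enters $q_0$, and the change from $+$ to $-$ produces only configurations outside the range of $C^{-1}$.

From now on, consider only tapes with infinitely many walls on both sides, which form an invariant set of full measure. Let $N_k$ be the set of configurations $\ell\,01^k0\,q_0^+\,r$. This is a rectangle of area $|\Sigma|^{-k-2}$, contained in the range of $P$. From $N_k$, the machine either reaches $q_*^+$ and halts, or retraces its steps to $q_0^-$ with the tape restored. In the second case, the rules (15) complete the move

$$\ell\ 01^k0\ q_0^+\ c\,r\quad\longmapsto\quad\ell\,c\ 01^k0\ q_0^+\ r. \tag{16}$$

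Consequently, if $e$ has not halted on $k$ within $n$ steps, $P^n$ is defined almost everywhere on $N_k$.

The move (16) shifts the doubly infinite word $\ell r$, whose letters are independent and uniform. Every finite pattern almost surely arrives at the origin under this shift. So if $e$ halts on $k$, then $P$ halts from almost every point of $N_k$.

Now start $P$ anywhere. Since orbits of $C$ between walls are finite, a run in the $+$ or $-$ states halts or reaches $\triangleleft$. From $\triangleleft$ it halts or reaches $\triangleright$, and from $\triangleright$ it halts or reaches $q_0^+$. If the configuration is then in no $N_k$, the machine either accepts, or returns to $q_0^-$ with the same tape and gets stuck in (15). Every run thus halts or enters some $N_k$. Since $P$ preserves area, it follows that *if $e$ halts on every input, then $P$ halts almost everywhere*.

**Closing the machine up.** Let $\Omega_0$ be the configuration space of $P$, and let $\Lambda$ be the complement of its range. The area of $\Lambda$ equals that of the complement of the domain, which is positive because of $q_*^+$. Let $\chi$ be an ergodic rectangle map of $\Lambda$ onto itself, obtained by conjugating the baker's map

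$$(u,w)\;\mapsto\;\big(2u\bmod1,\ (w+\lfloor2u\rfloor)/2\big).$$

Define a rectangle map of $\Omega_0\times\{1,2\}$ onto itself by

$$G_0(z,1)=\begin{cases}(Pz,1)&\text{if $Pz$ is defined}\\(z,2)&\text{otherwise,}\end{cases}\qquad G_0(z,2)=\begin{cases}(P^{-1}z,2)&\text{if }z\notin\Lambda\\(\chi z,1)&\text{otherwise.}\end{cases} \tag{17}$$

Suppose $P$ halts almost everywhere. The domain and range of $P^n$ have equal areas, which tend to zero, so almost every backward orbit is also finite. Almost every orbit of $G_0$ then enters $\Lambda\times\{1\}$, and the first-return map there is $\chi$. Hence $G_0$ is ergodic.

If instead $e$ has not halted on $k$ within $n$ steps, the first $n$ iterates of almost every point of $N_k\times\{1\}$ stay in the first copy of the range of $P$. They therefore avoid $\Lambda\times\{1\}$.

Finally, replace $N_0\times\{1\}$ by $k_1$ copies of itself, which a point passes through in turn before $G_0$ is applied. Do the same for the disjoint region $\Lambda\times\{1\}$, with $k_2$ copies. Let $Y_1$ and $Y_2$ be the unions of these copies, and let $G$ be the resulting map. The areas are rational, so we can choose $k_1|N_0|=k_2|\Lambda|\ge2|\Omega_0|$. Each $Y_j$ then has at least a third of the total area.

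These delays preserve ergodicity, and do not hasten entry into $Y_2$. This proves Proposition 2. ∎

## Appendix C: Proof that the construction extends to Metropolis-Hastings samplers

Let $T$ and $\pi$ be given by Theorem 1 for shift zero. In the ordering of Appendix A, each state either has all its predecessors before all its successors, or all its successors before all its predecessors. Insert a dummy state, of probability zero, immediately after each state of $\mathcal X$. For $x,x'\in\mathcal X$, let

$$S(x,x')\;=\;\big(T(x,x')+\widetilde T(x,x')\big)\,/\,m. \tag{18}$$

Since $\pi(x)S(x,x')$ is symmetric, all these proposals are accepted. The remaining probability goes to dummy states, and is rejected. It is allocated as follows.

- If the predecessors of $x$ come first, give $s-1/m$ to the dummy after the last predecessor, and $1-s-1/m$ to the final dummy.
- If the successors come first, give $1-s-1/m$ to the dummy after the last successor, and $s-1/m$ to the final dummy.

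Proposals from dummy states are irrelevant. The values of $u$ that propose predecessors form an interval $W^-(x)$, and those that propose successors form an interval $W^+(x)$. Both have length $1/m$, one of them is $[0,1/m)$, and $W^+(x)=W^-(x)+s\bmod1$. The $m$ translates $W^-(x)+js$ partition $[0,1)$.

Write $\Psi$ for Neal's Metropolis-Hastings map with shift $s$. For a proposal accepted with probability one in both directions, his equations reduce to (1), with $S$ in place of both $T$ and $\widetilde T$. For a rejected proposal, they add $s$ to $u$ and change nothing else.

Put $\iota_\pm(x,u,w)=(x,\lambda_{W^\pm(x)}(u),w)$. A move to a successor $x'$ puts $u$ in $W^-(x')$, and the shift carries it to $W^+(x')$. A move to a predecessor $x'$ puts $u$ in $W^+(x')$, and the shift followed by $m-2$ rejections carries it to $W^-(x')$. Exchanging $T$ and $\widetilde T$ in (1) inverts $\Phi_0$. Therefore

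$$\Psi\,\iota_+=\iota_+\,\Phi_0,\qquad\Psi^{m-1}\,\iota_-=\iota_-\,\Phi_0^{-1}. \tag{19}$$

With probability $1/m$, the sampler follows the states of a stationary run of $\Phi_0$. Otherwise it follows a stationary run of $\Phi_0^{-1}$, holding each state after the first for $m-1$ steps. If $\Phi_0$ is ergodic, so is its inverse, and both kinds of run give correct averages. Property (c) holds with $c/m$ in place of $c$. Property (d) holds because, by stationarity, it holds for two-sided orbits of $\Phi_0$.

With random shifts, the sampler can make every transition of $T$, so it is irreducible and aperiodic on $\mathcal X$. Away from $o$, its position on a tour of length 12 or 5 moves one step forwards or backwards with probability $1/m$ each. The expected time to reach $o$ is therefore at most $6\cdot6\cdot m/2=18m$. Equation (4) gives the bound $144m/n$, which proves Theorem 2. ∎

## Appendix D: Proof that one continuous chain fails for every shift other than 1/2

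Write a point of $[0,6)$ as $k+1/2+\xi$, with $k\in\{0,\ldots,5\}$ and $\xi\in[-1/2,1/2)$. A transition increases $k$ by one modulo 6. It replaces $\xi$ by $a_k\xi+\delta_k\eta$ modulo one, where $\eta$ is uniform on $[-1/2,1/2)$ and

$$(a_0,\ldots,a_5)=(1,1,1,-1,1,-1),\qquad(\delta_0,\ldots,\delta_5)=(1,6,1,1,2,1)/100. \tag{20}$$

The uniform distribution is invariant. Observed every six steps, $\xi$ is a random walk on the circle whose steps have a density. Time averages under random shifts are therefore correct.

Neal's update takes the next state to be the $u$-quantile of the transition distribution. It then sets $u$ to $s$ plus the reverse transition's distribution function, evaluated at the old state. Put $b(t)=(t\bmod1)-1/2$. As long as neither transition distribution wraps around, the update is

$$\xi'=a_k\xi+\delta_k\,b(u),\qquad u'=s-a_ku\bmod1. \tag{21}$$

Let $d=\min(s,1-s)$. Start with $k=0$, $|\xi|<1/4$, and $u=v+s\bmod1$, where $d<v<1-d$. For the next six steps $|\xi|<0.31$, so there is no wrap-around. The successive values of $u$, modulo one, are

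$$v+s,\quad -v,\quad v+s,\quad -v,\quad s-v,\quad v,\quad v+s.$$

The product of the $a_k$ is one, and $b$ is odd away from the integers. The net change in $\xi$ is therefore $1/100$ times

$$b(v+s)+6b(-v)+b(v+s)-b(-v)-2b(s-v)+b(v)\;=\;2\big[b(v+d)-2b(v)+b(v-d)\big]\;=\;0. \tag{22}$$

The last equality holds because $b$ is affine on $(0,1)$. So $(x,u)$ returns to its starting value after six steps. These starting points have probability $|1-2s|/12$. Together with their five disjoint images, they have probability $|1-2s|/2$, which proves Theorem 5. ∎
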